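# The Efficiency of Dynamic Equilibria in Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash flows over time describe selfish traffic in the deterministic queuing model. Pham and Sering extended them to networks whose capacities and speed limits change over time, and asked for the price of anarchy of this model. We determine it up to constant factors for one source and one sink, measuring efficiency by the volume delivered before a deadline. Suppose that the network has $n$ nodes and that the planner never has more than a fraction $\beta$ of its delivered volume en route. Then the price of anarchy is $\Theta(1+n/\log(2/\beta))$, and for fixed $n$ it is $1+\Theta(\beta^{1/n})$ as $\beta\to0$. The upper bounds follow from a stability theorem: if a planner can keep the backlog below $B$ using a $(1-\varepsilon)$-fraction of every capacity, then every equilibrium keeps it below $B/\varepsilon^{n-1}$. The exponent is optimal. Without spare capacity, stability can fail: on three nodes, with constant inflow and with capacities that may come arbitrarily close to zero, an equilibrium backlog grows like the square root of time while the planner's stays bounded.

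## 1 Introduction

The capacity of a road network is rarely constant. Signals switch, lanes are closed for repairs, and during a flood one road after another becomes unusable. A planner who knows these changes in advance can use each road while it is available. Selfish drivers with the same knowledge may leave a road empty because another route is quicker for them, and capacity that was not used in time is lost. The basic question is whether these losses accumulate.

In a static network with constant inflow, the equilibrium reaches a steady state, and its long-term efficiency can be read off from that state. A time-varying network need not have a steady state. We show that its equilibria nevertheless obey guarantees that do not depend on how the network varies.

### 1.1 Related Work

Flows over time go back to Ford and Fulkerson [9], and the queuing model to Vickrey [16]. Koch and Skutella [10] and Cominetti, Correa and Larré [6] established the structure and existence of its equilibria. Pham and Sering [13] transferred these results to time-varying networks.

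In static networks, the price of anarchy for the delivered volume grows without bound with the size of the network [10]. For the makespan, Bhaskar et al. [4] and Correa et al. [8] obtained the bound $e/(e-1)$ when capacities or the inflow rate may be reduced; see Chen et al. [5] for recent progress. Oosterwijk et al. [12] study both objectives in a variant with costs and deadlines.

The closest earlier result is due to Cominetti, Correa and Olver [7]. They prove that queues stay bounded in a static network whose constant inflow does not exceed the minimum cut. Olver, Sering and Vargas Koch [11] describe the long-term behavior for every constant inflow. Both proofs use potentials derived from the steady state. Scarsini et al. [15] consider periodic inflows in an atomic model.

Our comparison with a planner who has less capacity follows the spirit of Roughgarden and Tardos [14]. The geometric recursion in Theorem 1 is modeled on the analysis of the longest-in-system rule by Andrews et al. [1]. There routes are fixed and the recursion follows the path of a packet, whereas ours follows a chain of cuts. For one destination, local balancing algorithms are stable in changing networks even without spare capacity [2, 3]. We show that selfish routing does not share this property.

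### 1.2 Overview and Contribution

Section 2 recalls the single-source, single-sink model of [13] and defines the plans with which equilibria are compared. Section 3 proves the stability theorem and derives upper bounds on the price of anarchy. They involve neither the capacities, nor the speed limits, nor the number of arcs.

In Section 4 we construct networks with prescribed equilibria. This gives matching lower bounds and completes our main result, Theorem 2. The constructions need only time-varying capacities. We also show that the makespan price of anarchy is unbounded on two nodes when all data may vary.

Section 5 treats the long run. If the data have long-run averages and transit times are sublinear, every equilibrium attains the optimal throughput. We then find the exact worst-case growth exponent of the backlog in networks with bounded data whose inflow a planner can just serve. Section 6 lists open problems. Three technical proofs are in the appendix.

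## 2 Flow Dynamics and Nash Flows Over Time

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, a source $s$ and a sink $t$. Parallel arcs are allowed, every node is reachable from $s$, and no arc leaves $t$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S\subseteq V$.

Each arc has a capacity $\nu_e(\theta)>0$ and a speed limit $\lambda_e(\theta)>0$, and flow appears at $s$ at rate $r(\theta)\ge0$. These functions are locally integrable, with divergent integrals over $[0,\infty)$. Put $R(\theta)=\int_0^\theta r$. A particle entering $e$ at time $\theta$ reaches the queue at the end of $e$ at time $\sigma_e(\theta)=\theta+\tau_e(\theta)$, defined by $\int_\theta^{\sigma_e(\theta)}\lambda_e=1$.

**Feasible flows.** A flow over time consists of in- and outflow rates $f_e^\pm\ge0$ with integrals $F_e^\pm$. It conserves flow at all nodes other than $s,t$ and has net outflow $r$ at $s$. The queue of $e$ is $z_e(\sigma_e(\theta))=F_e^+(\theta)-F_e^-(\sigma_e(\theta))$. The flow is *feasible* if $f_e^-=0$ before $\sigma_e(0)$ and, almost everywhere,

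$$f_e^-(\sigma_e(\theta))=\begin{cases}\nu_e(\sigma_e(\theta))&\text{if } z_e(\sigma_e(\theta))>0,\\ \min\{f_e^+(\theta)/\sigma_e'(\theta),\ \nu_e(\sigma_e(\theta))\}&\text{otherwise.}\end{cases}$$

The exit time $T_e(\theta)$ is defined by $\int_{\sigma_e(\theta)}^{T_e(\theta)}\nu_e=z_e(\sigma_e(\theta))$. By [13, Section 2 and Lemma 2], queues are nonnegative, $T_e$ is continuous and nondecreasing, $F_e^-(T_e(\theta))=F_e^+(\theta)$, and

$$f_e^-=\nu_e\quad\text{almost everywhere on }[\sigma_e(\theta),T_e(\theta)].\tag{1}$$

**Nash flows.** The earliest arrival times of particle $\phi\ge0$ are

$$\ell_s(\phi)=\min\{\theta: R(\theta)=\phi\},\qquad \ell_v(\phi)=\min_{e=uv}T_e(\ell_u(\phi))\quad(v\neq s).\tag{2}$$

A feasible flow is a *Nash flow over time* if almost all particles use only arcs attaining these minima. By [13, Lemma 3], which extends [6, Theorem 1], this is equivalent to

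$$F_e^+(\ell_u(\phi))=F_e^-(\ell_v(\phi))=:x_e(\phi)\qquad\text{for all } e=uv \text{ and all }\phi.\tag{3}$$

In that case $x(\phi)$ is a static $s$-$t$-flow of value $\phi$. Let $A(\theta)=\sum_{e\in\delta^-(t)}F_e^-(\theta)$ be the volume that has arrived by time $\theta$, so that $A(\ell_t(\phi))=\phi$. The *backlog* of the Nash flow is $R-A$.

**Plans.** The planner may hold flow back, both at the source and in the queues.

**Definition 1.** A *plan* consists of rates $g_e^\pm\ge0$, with integrals $G_e^\pm$, such that

1. flow is conserved at all nodes other than $s,t$;
2. the cumulative net outflow $P$ of $s$ satisfies $P\le R$;
3. $g_e^-\le\nu_e$ and $G_e^-(\sigma_e(\theta))\le G_e^+(\theta)$ for all $e$ and $\theta$.

Its *delivered volume* is $M=\sum_{e\in\delta^-(t)}G_e^-$, its *load* is $P-M=\sum_e(G_e^+-G_e^-)$, and its *backlog* is $R-M$. It has *slack* $\varepsilon$ if $g_e^-\le(1-\varepsilon)\nu_e$ for all $e$.

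Every feasible flow is a plan. Flow held at the source counts toward the backlog but not toward the load.

**Definition 2.** For $\beta\in(0,1]$, let $\mathrm{PoA}(n,\beta)$ be the supremum of $M(T)/A(T)$ over all networks with at most $n$ nodes, all Nash flows, all deadlines $T$, and all plans with $M(T)>0$ whose load on $[0,T]$ is at most $\beta M(T)$.

Small $\beta$ describes a large evacuation, in which only a small part of the population is on the road at any moment.

## 3 Comparing Nash Flows with Plans

The set of nodes that a fixed particle can have reached grows over time and defines at most $n-1$ successive cuts. The Nash flow saturates the arcs of each cut while the particle would be queuing on them. This limits the progress of any plan across the cut.

**Lemma 1.** *Consider a Nash flow and a plan with slack $\varepsilon\in[0,1)$ and load at most $B$ on $[0,T]$. For every $\phi>A(T)$ there are times $\theta_1\le\dots\le\theta_n=T$ and numbers $Z_1,\dots,Z_n$ with*

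$$Z_1\le\phi,\qquad M(\theta_k)\le Z_k\le M(\theta_k)+B,\qquad Z_{k+1}-Z_k\le(1-\varepsilon)\big(\phi-A(\theta_k)\big).$$

*Proof.* Write $\ell_v=\ell_v(\phi)$ and $x_e=x_e(\phi)$. Since $A(\ell_t)=\phi>A(T)$, we have $\ell_t>T$. Let $\theta_1\le\dots\le\theta_n$ be the values $\min\{\ell_v,T\}$ in sorted order. Define

$$Z(\theta)=M(\theta)+\sum_{e=uv}\big[G_e^+(\min\{\theta,\ell_u\})-G_e^-(\theta)\big]^+,\qquad Z_k=Z(\theta_k).$$

Each summand lies between $0$ and the load of its arc, which gives the middle claim. As $\theta_1\le\ell_u$ for all $u$, we have $Z_1=P(\theta_1)\le R(\ell_s)=\phi$.

The last claim is trivial if $\theta_k=\theta_{k+1}$. Otherwise let $S=\{v:\ell_v\le\theta_k\}$. Then $s\in S$, $t\notin S$, and $\ell_v\ge\theta_{k+1}$ for $v\notin S$. Flow conservation outside $S$ gives, for every plan,

$$M+\sum_{e=uv:\,u\notin S}(G_e^+-G_e^-)=\sum_{e\in\delta^+(S)}G_e^--\sum_{e\in\delta^-(S)}G_e^-.\tag{4}$$

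On $[\theta_k,\theta_{k+1}]$, the summands of $Z$ with $u\notin S$ are the full loads of their arcs, and the others are nonincreasing. By (4), on this interval $Z$ equals a nonincreasing function plus

$$\sum_{e=uv\in\delta^+(S)}\max\{G_e^+(\ell_u),\,G_e^-(\theta)\}.$$

Consider one term of this sum. It is constant up to time $\sigma_e(\ell_u)$ and afterwards grows at rate at most $(1-\varepsilon)\nu_e$. Since $T_e(\ell_u)\ge\ell_v\ge\theta_{k+1}$, equation (1) gives $\nu_e=f_e^-$ from $\sigma_e(\ell_u)$ up to $\theta_{k+1}$. Moreover $F_e^-(\theta_{k+1})\le x_e$ by (3). Hence

$$Z_{k+1}-Z_k\le(1-\varepsilon)\sum_{e\in\delta^+(S)}\big(x_e-F_e^-(\theta_k)\big).$$

The static flow $x$ has value $\phi$, and $x_e\le F_e^-(\theta_k)$ for $e\in\delta^-(S)$. The last sum is therefore at most

$$\phi+\sum_{e\in\delta^-(S)}F_e^-(\theta_k)-\sum_{e\in\delta^+(S)}F_e^-(\theta_k).$$

By (4), applied to the Nash flow, this is at most $\phi-A(\theta_k)$. ∎

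**Theorem 1.** *If a plan has slack $\varepsilon\in(0,1)$ and load at most $B$ on $[0,T]$, then every Nash flow satisfies*

$$A(T)\ge M(T)-B(\varepsilon^{1-n}-1).$$

*In particular, if the backlog of the plan never exceeds $B$, then the backlog of every Nash flow never exceeds $B/\varepsilon^{n-1}$.*

*Proof.* Let $X$ be the maximum of $M-A$ on $[0,T]$, and replace $T$ by the earliest time at which it is attained. Apply Lemma 1 and put $D_k=\phi+X+B-Z_k$. Then

$$\phi-A(\theta_k)\le\phi+X-M(\theta_k)\le D_k,$$

so $D_{k+1}\ge D_k-(1-\varepsilon)D_k=\varepsilon D_k$. Since $D_1\ge X+B$ and $Z_k\ge M(\theta_k)$, we obtain

$$\varepsilon^{k-1}(X+B)\le D_k\le B+\big(\phi-A(T)\big)+\big(M(T)-M(\theta_k)\big).\tag{5}$$

Take $k=n$ and let $\phi\downarrow A(T)$. ∎

**Corollary 1.** *Let a plan have $M(T)>0$ and load at most $\beta M(T)$ on $[0,T]$, where $\beta>0$. Then every Nash flow satisfies*

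$$\frac{M(T)}{A(T)}\le\min\Big\{n,\ 2+\frac{2(n-1)}{\ln(1+\frac1{2\beta})}\Big\},\qquad\text{and, if }\beta<1,\qquad\frac{M(T)}{A(T)}\le\big(1-\beta^{1/n}\big)^{-2}.$$

*Proof.* Lemma 1 with $\varepsilon=0$ gives $M(T)\le n\phi$ for all $\phi>A(T)$. Next, multiplying the plan by $1-\varepsilon$ produces a plan with slack $\varepsilon$, so Theorem 1 yields

$$A(T)\ge(1-\varepsilon)\big(1-\beta(\varepsilon^{1-n}-1)\big)M(T).$$

For the second bound, choose $\varepsilon^{1-n}=1+\frac1{2\beta}$ and use $1/(1-e^{-y})\le1+1/y$. For the third, choose $\varepsilon=\beta^{1/n}$. ∎

**Several sources.** Corollary 1 also holds for evacuations from several origins to one sink, provided that the plan may reject inflow but not postpone it. Suppose that each $v\ne t$ can reach $t$ and has an inflow rate $r_v$ with integral $R_v$. A plan admits flow at $v$ at a rate $p_v\in[0,r_v]$, and slack $\varepsilon$ now also requires $p_v\le(1-\varepsilon)r_v$. Let $\Gamma_v(\theta)$ be the earliest arrival time at $t$ when leaving $v$ at time $\theta$. The equilibrium condition is $\Gamma_u(\theta)=\Gamma_v(T_e(\theta))$ for all $e=uv$ and almost all $\theta$ with $f_e^+(\theta)>0$.

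Put $\ell_v=\max(\{0\}\cup\{\theta:\Gamma_v(\theta)\le T\})$. For $\theta>\ell_u$ we have $\Gamma_v(T_e(\theta))>T$, so $T_e(\ell_u)\ge\ell_v$ by continuity. Almost all flow on $e$ enters by time $\ell_u$ if and only if it leaves by time $\ell_v$. Thus (3) holds for these labels, and $x$ has supplies $R_v(\ell_v)$ with total $\phi=A(T)$.

The proof of Lemma 1 now applies with this $\phi$. The right side of (4) gains the term $\sum_{v\notin S}\int_0^\theta p_v$. Its increase on $[\theta_k,\theta_{k+1}]$ is at most $(1-\varepsilon)\sum_{v\notin S}(R_v(\ell_v)-R_v(\theta_k))$, and the final estimate for the sum over $\delta^+(S)$ decreases by exactly $\sum_{v\notin S}(R_v(\ell_v)-R_v(\theta_k))$. The remaining arguments are unchanged. From now on we return to one source.

## 4 Constructing Inefficient Nash Flows

As in [11], we regard an equilibrium as a trajectory of labels. When capacities may vary, we can prescribe this trajectory first and choose the capacities afterwards. All piecewise defined functions below have finitely many pieces on bounded intervals, and piecewise constant ones are right-continuous.

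Fix a graph with constant transit times $\tau_e>0$, a constant inflow rate $r>0$, and a number $C>0$. Let $\ell_v\ge0$ be continuous piecewise linear functions with slopes at least $1/C$, where $\ell_s(\phi)=\phi/r$. For $e=uv$ put

$$w_e(\phi)=\ell_v(\phi)-\ell_u(\phi)-\tau_e,\qquad E_\phi=\{e:w_e(\phi)\ge0\}.$$

The set $E_\phi$ is acyclic. Let $y(\phi)$ be a piecewise constant family of static $s$-$t$-flows of value $1$. We call $(\ell,y)$ a *schedule* if

1. $w_e(0)\le0$ for every arc;
2. for every $\phi$, every node lies on an $s$-$t$-path in $E_\phi$;
3. $y(\phi)$ is supported on $E_\phi$.

Capacities must be positive, so we send a little flow along every path. Let $\bar y(\phi)$ be the average of all $s$-$t$-paths in $E_\phi$, which is positive on all of $E_\phi$. For a piecewise constant $\eta(\phi)\in(0,1)$, put $\tilde y=(1-\eta)y+\eta\bar y$ and

$$\nu_e(\xi)=\begin{cases}\tilde y_e(\phi)/\ell_v'(\phi)&\text{if }\xi=\ell_v(\phi)\text{ with }w_e(\phi)>0,\\ C&\text{otherwise.}\end{cases}\tag{6}$$

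In the second case we call $e$ *free* at time $\xi$. These capacities are piecewise constant, lie in $(0,C]$, and satisfy

$$\nu_e(\ell_v(\phi))\ge(1-\eta(\phi))\,y_e(\phi)/\ell_v'(\phi).\tag{7}$$

**Lemma 2.** *Suppose that the capacities (6) have divergent integrals, which holds whenever $\eta$ is constant. Then the network has a Nash flow with earliest arrival times $\ell$.*

The proof checks the queue dynamics and is given in the appendix.

**The fan.** Take nodes $t=v_0,v_1,\dots,v_{n-1}=s$ and inflow rate $1$. For $1\le k\le n-1$ there is a *chain arc* $c_k=v_kv_{k-1}$ with transit time $\omega>0$ and a *bypass* $b_k=v_kt$. The bypass has transit time $k\omega$ for $k\ge2$, and $\omega+1$ for $k=1$. This graph is series-parallel.

The equilibrium will waste the capacity of $b_1$ while it builds a queue on $c_1$. In a static network this loss would occur once. Here we move the queue toward the source without hindering the planner, and then repeat the loss.

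Define *local time* at $v_k$ as real time minus $(n-1-k)\omega$. In local time, $b_1$ has transit time $1$ and all other arcs have transit time $0$. We prescribe the particle $a_k(\theta)$ whose label at $v_k$ is local time $\theta$, that is,

$$\ell_{v_k}(\phi)=a_k^{-1}(\phi)+(n-1-k)\omega.$$

All $a_k$ start at $0$ and have slope $1$ unless stated otherwise. Put $h_k=a_k-a_0$. We concatenate operations of two kinds.

- A **fill** with integer base $q\ge2$ requires $h_1=0$ and lasts $q+1$ time units. During the first $q$ of them, $a_0$ has slope $1-1/q$. It increases each of $h_1,\dots,h_{n-1}$ by $1$.
- A **$k$-reset**, for $1\le k\le n-2$, requires $h_j=0$ for all $j<k$. Let $H=h_{k+1}$. In stage 1, $a_k$ has slope $2$ until it equals $a_{k+1}$. Stage 2 lasts $H$, with all slopes $1$. Stage 3 lasts $2H$, and $a_k$ has slope $1/2$. The reset takes at most $4H$ time units, sets $h_k$ to $0$, and leaves the other $h_j$ unchanged.

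Particles that reach $t$ during stage 3 of a $k$-reset follow the chain to $v_{k+1}$ and then take $b_{k+1}$. All other particles follow the whole chain. This defines $y$. Since $a_0\le\dots\le a_{n-1}$ at all times, we have a schedule with $C=2$. Its Nash flow satisfies

$$A\big(\theta+(n-1)\omega\big)=a_0(\theta)=\theta-h_{n-1}(\theta).\tag{8}$$

**Lemma 3.** *Let $\eta$ be nonincreasing and let all fills have base at least $q_0$. There is a plan that admits flow at rate $1-\eta(\theta/2)$ and has load at most $(n-1)\omega+1/q_0$. If an operation ends at local time $\theta$, all flow admitted by time $\theta$ is delivered by time $\theta+(n-1)\omega$.*

*Proof.* We work in local time. Admitted flow never waits, and it follows the chain with two exceptions. In stage 3 of a $k$-reset, it leaves the chain through $b_{k+1}$. In the first $q$ time units of a fill with base $q$, a share $1/q$ takes $b_1$ instead of $c_1$; this share arrives before the fill ends. The claims about load and delivery follow.

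It remains to check capacities. As $a_j(\theta)\ge\theta/2$, the factor $1-\eta$ in (7) is at least the admission rate.

The particle $a_j(\theta)$ avoids the chain arc $c_{j+1}$ only if it takes the bypass of a $k$-reset with $k\ge j$. Let $J$ be the interval of particles taking that bypass. If $k>j$, then $a_j=a_0$ during the reset, so $a_j(\theta)\in J$ exactly in its stage 3. If $k=j$, then $a_j(\theta)\in J$ exactly in its stages 2 and 3. In stage 2 the arc $c_{k+1}$ is free, since $a_k=a_{k+1}$.

Consequently, whenever the plan uses $c_{j+1}$, this arc is either free or has $y_{c_{j+1}}(a_j(\theta))=1$. In the latter case $a_j'\ge1$, except that $a_0'=1-1/q$ when the plan sends only a share $1-1/q$ into $c_1$. So (7) provides enough capacity. It also does so for $b_{k+1}$ in stage 3, where $a_0'=1$.

Finally, during a fill the particle $a_0(\theta)$ has label $\theta-h_1(\theta)\ge\theta-1$ at $v_1$. Hence $b_1$ is free throughout the fill. ∎

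**Rounds.** A *round* with base $q$ starts with $h_1=\dots=h_{n-2}=0$ and contains $N=q^{n-2}$ fills. After the $i$-th fill it performs, in increasing order, a $k$-reset for every $k\le n-2$ such that $q^{k-1}$ divides $i$. By induction, afterwards $h_k=i\bmod q^{k-1}$ for $1\le k\le n-2$. Thus all operations are admissible, and the round ends with $h_1=\dots=h_{n-2}=0$ and with $h_{n-1}$ increased by $N$. For $n=2$ we use only one round, which is a single fill starting from $h_1=0$.

Suppose that $h_{n-1}\le q^{n-2}$ at the start of the round. Then each of the $N/q^{k-1}$ resets of level $k$ has $H\le2q^k$. The duration $\theta^*$ of the round therefore satisfies

$$(q+1)N\le\theta^*\le(q+1)N+8(n-2)qN\le8nqN.\tag{9}$$

The fan will give the right exponent for small $\beta$. A large price of anarchy requires a second schedule, in which each equilibrium particle queues many times at each of about $\log(1/\beta)$ time scales. It is constructed in the appendix.

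**Lemma 4.** *For all integers $K,U\ge7$, there is a network with at most $K(12+10\log_4U)$ nodes that has a Nash flow with $A(U+3)\le U+3$ and a plan with load at most $3K/14$ and $M(U+3)=K(U-1)/28$.*

We can now prove the main result.

**Theorem 2.** *For all $n\ge2$ and $\beta\in(0,1]$,*

$$\mathrm{PoA}(n,\beta)=\Theta\Big(1+\frac{n}{\log_2(2/\beta)}\Big)$$

*with absolute constants. For $\beta<1$, moreover,*

$$1+\frac{\beta^{1/n}}{48n}\le\mathrm{PoA}(n,\beta)\le\big(1-\beta^{1/n}\big)^{-2}.$$

*The lower bounds hold with constant inflow rate, constant speed limits and piecewise constant capacities.*

*Proof.* The upper bounds follow from Corollary 1.

Run one round with base $q$ on the fan, with $\omega=1/(nq)$ and constant $\eta=1/(16nqN)$. Let $T=\theta^*+(n-1)\omega$. By Lemma 3, (8) and (9), the plan has load at most $2/q$, and

$$q^{n-1}\le\theta^*-\tfrac12\le M(T)\le8nqN,\qquad M(T)-A(T)\ge N-\tfrac12\ge\tfrac N2.\tag{10}$$

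So the load is at most $2q^{-n}M(T)$, and $M(T)/A(T)\ge1+1/(16nq)$. The choice $q=\lceil(2/\beta)^{1/n}\rceil\le3\beta^{-1/n}$ gives the lower bound $1+\beta^{1/n}/(48n)$ for all $\beta\le1$.

Now let $L=\log_2(2/\beta)$, $U=\lceil6/\beta\rceil+1\le8/\beta$ and $K=\lfloor n/(27L)\rfloor$. If $K<7$, then $n/L$ is bounded and $\mathrm{PoA}(n,\beta)\ge1$ suffices. Otherwise the network of Lemma 4 has at most $K(22+5L)\le n$ nodes. Its plan has load at most $\frac6{U-1}M(U+3)\le\beta M(U+3)$, and $M(U+3)/A(U+3)\ge K/56$. ∎

The exponent in Theorem 1 is optimal too. Given $\varepsilon\le1/(64n)$, take $q=\lfloor1/(32n\varepsilon)\rfloor$ and multiply the plan in (10) by $1-\varepsilon$. It then has slack $\varepsilon$ and load at most $B=2/q$. It still exceeds $A(T)$ by at least $N/4\ge\frac B8(64n\varepsilon)^{1-n}$.

**Example.** For $n=3$ and $q=2$, a round consists of fills on $[0,3]$ and $[6,9]$ and resets on $[3,6]$ and $[9,16]$.

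| $\theta=a_2$ | 0 | 2 | 3 | 4 | 6 | 8 | 9 | 10 | 12 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
| $a_1$ | 0 | 2 | 3 | 4 | 5 | 7 | 8 | 10 | 12 | 14 |
| $a_0$ | 0 | 1 | 2 | 3 | 5 | 6 | 7 | 8 | 10 | 14 |

The particles in $[3,5)$ and $[10,14)$ take $b_2$. Each fill loses one unit, and each reset moves the backlog onto the arcs leaving $s$. By local time $16$ the equilibrium has delivered $14$ units, and the plan almost $16$.

**The makespan.** The model is invariant under a change of clock. If $\psi$ is an increasing piecewise linear bijection of $[0,\infty)$, replace every capacity, speed limit and flow rate $\rho$ by $(\rho\circ\psi)\psi'$. This maps Nash flows to Nash flows and plans to plans.

Take the fan with $n=2$ and slow the clock by a large factor after the time $T$ in (10). The plan still delivers $M(T)$ units by time $T$, while the Nash flow needs arbitrarily long for them. Hence no bound on the makespan price of anarchy transfers to time-varying networks, even for two parallel arcs. This answers the question in [13] in its makespan form.

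## 5 Long-Term Behavior

Over a long horizon, a planner can often work with a load that is small compared with the delivered volume. Selfish routing then loses no throughput.

**Theorem 3.** *Suppose that $R(\theta)/\theta\to\bar r$ and $\frac1\theta\int_0^\theta\nu_e\to\bar\nu_e$ with finite limits, and that $\tau_e(\theta)/\theta\to0$ for all $e$. Let $\mu$ be the minimum capacity of an $s$-$t$-cut with respect to $\bar\nu$.*

1. *Every Nash flow satisfies $A(\theta)/\theta\to\min\{\bar r,\mu\}$, and no plan attains a larger long-run rate.*
2. *If all data are periodic and $\bar r<\mu$, then every Nash flow has bounded backlog.*

The appendix derives this by applying Section 3 to a plan that moves flow in batches. By the ergodic theorem, part 1 applies almost surely to stationary ergodic data with finite positive means.

In a static network with constant inflow, the backlog stays bounded even without slack [7]. This fails when capacities vary.

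**Theorem 4.** *Let $n\ge3$.*

1. *Suppose that the inflow rate is bounded, that the arcs entering $t$ have bounded capacities and transit times, and that some plan has bounded backlog. Then every Nash flow has backlog $O(\theta^{1-1/(n-1)})$ at time $\theta$.*
2. *There is a series-parallel network with $n$ nodes, inflow rate $1$, constant speed limits and piecewise constant capacities in $(0,2]$, in which a plan has backlog at most $n$ and a Nash flow has backlog $\Theta(\theta^{1-1/(n-1)})$.*

*Proof.* For part 1, let the arcs entering $t$ have total capacity at most $\Lambda$ and transit times at most $\tau^*$. We first sharpen Theorem 1, using the notation of its proof.

Suppose that $\theta_{n-1}+\tau^*<T$. Then $\ell_v\le\theta_{n-1}$ for all $v\ne t$, while $\ell_t>T$. By (1), the Nash flow saturates all arcs entering $t$ during $[\theta_{n-1}+\tau^*,T]$. So $M-A$ is nonincreasing there, contradicting the choice of $T$ as the earliest maximizer. Hence $M(T)-M(\theta_{n-1})\le\Lambda\tau^*$, and (5) with $k=n-1$ gives $X\le(B+\Lambda\tau^*)\varepsilon^{2-n}$.

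Now take a plan with backlog at most $B$ and multiply it by $1-\varepsilon$. The sharpened bound yields

$$R(\theta)-A(\theta)\le B+\varepsilon R(\theta)+(B+\Lambda\tau^*)\varepsilon^{2-n}.$$

For $\theta>1$, choose $\varepsilon=\theta^{-1/(n-1)}$.

For part 2, run rounds with bases $q=2,4,8,\dots$ on the fan, with $\omega=1$ and $\eta(\phi)=2^{-3-\lfloor\phi\rfloor}$. In every round each arc has capacity at least $7/16$ for at least one time unit, so Lemma 2 applies. The plan of Lemma 3 withholds $\int_0^\infty\eta(\theta/2)\,d\theta=1/2$ units in total. Its backlog is thus at most $\frac12+(n-1)+\frac12=n$.

At the start of the round with base $q$, the value $h_{n-1}$ is the sum of $p^{n-2}$ over the earlier bases $p$. This is at most $q^{n-2}$, so (9) applies. During this round, for $q\ge4$, we have $\theta\le16nq^{n-1}$ and $h_{n-1}(\theta)\ge(q/2)^{n-2}$. The lower bound follows from (8), and the upper bound from part 1. ∎

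With inflow rate $1$, the backlog at time $\theta$ equals the travel time of the particle arriving at that time. Equilibrium travel times in part 2 therefore grow at the same rate.

## 6 Conclusion and Open Problems

Up to constant factors, the worst-case efficiency of equilibria in time-varying networks is determined by the number of nodes and the ratio of the planner's load to its delivered volume. On a fixed graph, the relative loss vanishes as this ratio tends to zero. Any fixed slack turns a bounded backlog for the planner into a bounded backlog for every equilibrium, and without slack this can fail.

Several questions remain. Our bounds on the coefficient of $\beta^{1/n}$ differ by a factor of order $n$. The lower bounds rely on time-varying capacities, and we do not know the corresponding rates for static networks. Finally, the capacities in Theorem 4 are neither periodic nor bounded away from zero, so our results do not decide whether the backlog is bounded in periodic networks with $\bar r=\mu$.

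## Appendix: Technical Proofs

### Proof of Lemma 2

If $\eta$ is constant, then $\nu_e(\ell_v(\phi))\ell_v'(\phi)$ is at least $\eta$ divided by the number of $s$-$t$-paths of $G$. So the integrals of the capacities diverge.

For $e=uv$ define

$$f_e^+(\ell_u(\phi))=\frac{\tilde y_e(\phi)}{\ell_u'(\phi)},\qquad f_e^-(\ell_v(\phi))=\frac{\tilde y_e(\phi)}{\ell_v'(\phi)},$$

and let these rates vanish before $\ell_u(0)$ and $\ell_v(0)$, respectively. Flow conservation, the inequality $f_e^-\le\nu_e$, and (3) for the prescribed labels are immediate. Since $\tilde y_e=0$ where $w_e<0$, there is no outflow before time $\tau_e$, and

$$z_e(\xi)=\int_{\{\psi\,:\ \ell_u(\psi)+\tau_e\le\xi<\ell_v(\psi)\}}\tilde y_e(\psi)\,d\psi.\tag{11}$$

For $\xi<\ell_v(0)$ the domain is empty, because $w_e(0)\le0$. For $\xi=\ell_v(\phi)$ it is empty if $w_e(\phi)\le0$. If $w_e(\phi)>0$, it contains a right neighborhood of $\phi$, on which $\tilde y_e>0$. So the queue is positive exactly when $e$ is not free, and then $f_e^-=\nu_e$ by (6). On $\{z_e=0\}$ we have $z_e'=0$ almost everywhere, that is, $f_e^+(\xi-\tau_e)=f_e^-(\xi)\le\nu_e(\xi)$. Thus $f$ is feasible.

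If $w_e(\phi)\ge0$, then (11) shows that the queue is positive on $(\ell_u(\phi)+\tau_e,\ell_v(\phi))$. By (3), the integral of $\nu_e$ over this interval equals $z_e(\ell_u(\phi)+\tau_e)$. Hence $T_e(\ell_u(\phi))=\ell_v(\phi)$. If $w_e(\phi)<0$, then $T_e(\ell_u(\phi))\ge\ell_u(\phi)+\tau_e>\ell_v(\phi)$.

Every $v\ne s$ has an incoming arc in $E_\phi$, so $\ell$ solves (2). That solution is unique because transit times are positive. By (3), $f$ is a Nash flow. ∎

### Proof of Lemma 4

**Nodes and labels.** The inflow rate is $K$. A *scale* is a number $d\in\{1,4,16,\dots\}$. For each scale $d$ and each $i\in\{1,\dots,10K\}$ with $id/K\le U$, there is an inner node $(d,i)$. The scales $d\le U$ contribute at most $10K(1+\log_4U)$ nodes. The others contribute at most $\sum_{d>U}KU/d\le4K/3$. Including $s$ and $t$, the number $n'$ of nodes is at most $K(12+10\log_4U)$.

The node $v=(d,i)$ *hosts* the *lines* $(d,p)$ with $p=id/K+10dj$ for $j=0,1,\dots$. We call $p$ the *foot* of the line. Every positive multiple $p\le U$ of $d/K$ is the foot of exactly one line of scale $d$.

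Define $L_v(\phi)=\phi$ for $\phi\le id/K$. For each line hosted by $v$, put

$$L_v(\phi)=p+\frac{\phi-p}{K}\qquad\text{on }[p,p+9d],$$

and continue linearly to $L_v(p+10d)=p+10d$. Then $\phi/K\le L_v(\phi)\le\phi$, and all slopes are at least $1/K$. With $\omega=1/(2Kn')$, the labels are

$$\ell_s(\phi)=\phi/K,\qquad\ell_v(\phi)=L_v(\phi)+\omega,\qquad\ell_t(\phi)=\phi+2\omega.$$

**Arcs.** For all distinct inner nodes $u,v$ there are arcs $sv$, $uv$ and $vt$ with transit time $\omega$. Each inner node also has a *long* arc to $t$ with transit time $2+\omega$. Finally, there is an arc $st$ with transit time $2\omega$. We have $w_e(0)\le0$ for all arcs. The arcs leaving $s$ and the short arcs $vt$ always lie in $E_\phi$.

**Routes.** Particle $\phi$ *meets* the line $(d,p)$ if $p\le U$ and $d\le\phi-p<3d$. These ranges are disjoint for different scales. Hence the lines met by $\phi$ have distinct feet, and they also have distinct hosts. Divide them into seven classes according to $Kp/d\bmod7$.

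For each class, $y(\phi)$ sends $1/7$ from $s$ through the hosts in order of increasing foot, and then along a short arc to $t$. An empty class uses the arc $st$. Consecutive feet differ by at least $1/K$, so consecutive labels differ by at least $(1-1/K)/K\ge\omega$. Thus $(\ell,y)$ is a schedule with $C=K$. Lemma 2 with $\eta=1/2$ gives a Nash flow, and $A(\theta)\le\theta$ by the choice of $\ell_t$.

**A path for the planner.** Fix a window $I=[m/K,(m+1)/K)\subseteq[1,U]$ with $m$ an integer. For each scale put

$$p_d=\frac dK\big(\lfloor m/d\rfloor-1\big),\qquad p_d'=p_d-\frac{7d}K.$$

For all $\theta\in I$,

$$K(\theta-p_d)\in[d,2d),\qquad K(\theta-p_d')\in[8d,9d).\tag{12}$$

In particular $p_{4d}>p_d'$. Let $D$ be the smallest scale with $p_D'\le0$. Since $p_1>0$, we have $0<p_d\le U$ for all $d\le D$. Let $v_d$ host $(d,p_d)$, let $u_d$ host $(d,p_d')$ for $d<D$, and put $u_D=s$. Consider the path

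$$s=u_D,\ v_D,\ u_{D/4},\ v_{D/4},\ \dots,\ u_1,\ v_1,\ t,$$

ending with a long arc.

Fix $\theta\in I$. By (12), at the host of any of these lines, with foot $p$, the particle with label $\theta+\omega$ is

$$\phi(p)=p+K(\theta-p).$$

This expression is decreasing in $p$. We check the three kinds of arcs on the path.

*The arc $u_dv_d$ has capacity at least $K/14$ at time $\theta+\omega$.* The particle $\phi=\phi(p_d)$ meets $(d,p_d)$, and $\phi-p_d'<2d+7d/K\le3d$. If $d<D$, it therefore also meets $(d,p_d')$, which is the preceding line in the same class. If $d=D$, then $\phi<3D$, so it meets no line of a larger scale. It meets no earlier line of the same scale and class either, because $p_D'\le0$. In both cases $y_{u_dv_d}(\phi)\ge1/7$. Since $\ell_{v_d}'(\phi)=1/K$, the claim follows from (7).

*The arc $v_{4d}u_d$ is free at time $\theta+\omega$.* Indeed $\phi(p_d')>\phi(p_{4d})$. So the particle with label $\theta+\omega$ at the head has a larger label at the tail.

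*The long arc leaving $v_1$ is free at time $\theta+2+2\omega=\ell_t(\theta+2)$.* By (12), $\phi(p_1)<p_1+2<\theta+2$. Hence $\ell_{v_1}(\theta+2)>\theta+\omega$, which gives $w_e(\theta+2)<0$.

**The plan.** During the first half of each window $I$, admit flow at rate $K/14$ and send it along the path of $I$ without waiting. As $n'\omega=1/(2K)$, it reaches every inner node during $I+\omega$. The three claims show that capacities are respected, and flow from different windows leaves any given arc at disjoint times. Each trip takes at most $3$ time units. The load is therefore at most $3K/14$, and $M(U+3)=K(U-1)/28$. ∎

### Proof of Theorem 3

Every plan, including the Nash flow, satisfies $M\le R$. By (4), it also satisfies $M(\theta)\le\sum_{e\in\delta^+(S)}\int_0^\theta\nu_e$ for every $s$-$t$-cut $S$. So no long-run rate exceeds $\rho=\min\{\bar r,\mu\}$, and we may assume $\rho>0$.

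Choose a convex combination $y$ of simple $s$-$t$-paths with $y_e\le\bar\nu_e/\mu$. Divide time into blocks of equal length. Admit at most $Q$ units in each block, split among the paths according to $y$. Flow that enters $e$ in one block is released in the next block $[\xi,\xi']$, during $[\sigma_e(\xi),\xi']$, at a rate proportional to $\nu_e$. This is a plan with slack $\varepsilon$ provided that, in every block and on every arc used,

$$y_eQ\le(1-\varepsilon)\int_{\sigma_e(\xi)}^{\xi'}\nu_e.\tag{13}$$

Flow admitted in block $j$ is delivered by the end of block $j+n-1$, so the load is at most $nQ$.

For part 1, fix $m\ge2n$, divide $[0,T]$ into $m$ blocks, and put $Q=(1-1/m)\rho T/m$. For large $T$, the hypotheses ensure that at least $Q$ units appear in every block and that (13) holds with $\varepsilon=0$. Admitting exactly $Q$ units per block gives $M(T)\ge(m-n+1)Q$. By Corollary 1,

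$$\liminf_{T\to\infty}\frac{A(T)}T\ge\Big(1-\Big(\frac n{m-n+1}\Big)^{1/n}\Big)^2\,\frac{m-n+1}m\Big(1-\frac1m\Big)\rho.$$

Letting $m\to\infty$ proves part 1.

For part 2, choose $\varepsilon>0$ with $\bar r<(1-\varepsilon)\mu$, and use blocks of a fixed length $W$. By periodicity, transit times are bounded, the inflow of a block is at most $Q=\bar rW+O(1)$, and the integral in (13) is at least $\bar\nu_eW-O(1)$. The error terms depend neither on the block nor on $W$. For large $W$, the plan that admits all inflow immediately therefore has slack $\varepsilon$ and backlog at most $nQ$. Theorem 1 completes the proof. ∎
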